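# A Sharp Efficiency Bound for the Epanechnikov Kernel When the Errors Have a Convex Correlation Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Holiday, Wehrly and Hart (1987) asked whether a kernel regression estimator should respond to correlated errors through its shape as well as its bandwidth. We determine the largest possible gain from doing so when the correlation function is nonnegative, nonincreasing and convex. This class includes the Ornstein–Uhlenbeck structure. The design is equally spaced, the regression function has a quadratically bounded Taylor remainder, and estimation is at a design point whose smoothing window lies within the design. We prove that the variance of the Nadaraya–Watson estimator with the Epanechnikov kernel is at most

$$\kappa=\frac{98+\sqrt{6554}}{175}=1.02261\ldots$$

times that of any linear estimator with no larger maximal bias. The competitor may use the true covariance and negative weights. The bound holds for all sample sizes and is attained. In the same setting, the estimator has no larger variance than a Gasser–Müller estimator of equal maximal bias whose bandwidth exceeds 1.5 design spacings. For continuous records, a bound of 1.3 holds for every continuous nonnegative correlation function on the line. No bound holds when negative correlations are allowed.

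**Key Words:** Nonparametric regression; growth curves; convex correlation; minimax linear estimation; efficiency.

## 1. INTRODUCTION

### 1.1 The Model

Suppose that $m$ uncorrelated subjects are measured at $n$ points of $[0,1]$ with spacing $1/n$. The means over subjects satisfy

$$E\,\bar y(x_i)=g(x_i),\qquad \operatorname{cov}[\bar y(x_i),\bar y(x_j)]=(\sigma^2/m)\,\gamma_{|i-j|}, \tag{1.1.1}$$

where $\gamma_d=\gamma(d/n)$ and $\gamma_0=1$. We estimate $g$ at a design point $x$, assuming that it belongs to the class $\mathcal G_L$ defined by

$$|g(u)-g(x)-g'(x)(u-x)|\le L(u-x)^2/2,\qquad 0\le u\le1. \tag{1.1.2}$$

The correlation is called *convex* if $\gamma_0,\dots,\gamma_{n-1}$ is a nonnegative, nonincreasing, convex sequence. It may depend on $n$ and $m$. Examples are uncorrelated errors, the Ornstein–Uhlenbeck function $\rho^{|u|}$, the slowly decaying functions $(1+\alpha|u|)^{-\delta}$, a random subject effect, and all mixtures of these.

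### 1.2 The Estimators

A linear estimator has the form $\sum_j w_j\,\bar y(x+j/n)$. Its maximal bias over $\mathcal G_L$ is infinite unless $\sum w_j=1$ and $\sum jw_j=0$. Under these two conditions, its maximal absolute bias is $Ls(w)/(2n^2)$ and its variance is $(\sigma^2/m)V(w)$, where

$$s(w)=\sum_j j^2|w_j|,\qquad V(w)=\sum_{i,j}w_iw_j\gamma_{|i-j|}. \tag{1.2.1}$$

Let $K(u)=\frac34(1-u^2)_+$ be the kernel of Epanechnikov (1969). The Nadaraya–Watson (NW) weights with bandwidth $b/n$ are

$$e_j=t\,(b^2-j^2)_+, \tag{1.2.2}$$

where $t$ makes their sum one. The Gasser–Müller (GM) weights with bandwidth $H/n$ are

$$q_j=\int_{j-1/2}^{j+1/2}H^{-1}K(z/H)\,dz. \tag{1.2.3}$$

An estimator *fits* if its nonzero weights all fall on design points.

### 1.3 The Problem

Holiday, Wehrly and Hart (1987), hereafter HWH, studied kernel estimators that take account of correlation only through the bandwidth. They compared them with the best linear combination of the means and found large gaps. They concluded, tentatively, that in some situations the estimator itself should depend on the correlation.

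Their standard of comparison, however, uses the unknown $g$ as well as $\gamma$. In their Table 1c the error of NW is 2.5 to 3.5 times that of the standard even when $\rho=0$. The gap therefore does not measure the value of knowing $\gamma$.

We isolate that value by giving the competitor the covariance but not the regression function. At a given maximal bias, by what factor can it reduce the variance of NW, in the worst case over all convex correlations and all sample sizes?

Theorem (3.3.1) shows that, whenever NW fits, the answer is exactly $\kappa$. One set of weights is thus more than 97.7% efficient for all convex correlations simultaneously. Our criterion is pointwise, and we make no claim about boundary effects, which also enter the averaged error used by HWH.

Chapter 2 reduces the problem to triangular correlations, compares NW with GM, and gives lower bounds for the variance. Chapter 3 proves the sharp bound and examines what remains without convexity.

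### 1.4 Some Terms and Notation

A *weight sequence* is a finitely supported real sequence on the integers with sum one. Throughout, $k$ is the integer with $k<b\le k+1$, and $s=s(e)$. For $|j|\le k$,

$$e_j=\frac1{2k+1}+t\Big[\frac{k(k+1)}3-j^2\Big]. \tag{1.4.1}$$

The quantity $s$ is continuous and nondecreasing in $b$, and equals $(b^2-1)/5$ at positive integers $b$. Hence, for $k\ge1$,

$$\frac{k^2-1}5\le s\le\frac{(k+1)^2-1}5,\qquad s\le\frac{k(k+1)}3,\qquad t\le\frac3{k(4k^2-1)}. \tag{1.4.2}$$

We write $\Delta\psi_j=\psi_{j+1}-2\psi_j+\psi_{j-1}$. Decimals used as bounds are rounded in the safe direction.

### 1.5 A Review of Selected Literature

For uncorrelated errors, the parabolic weights are exactly minimax among linear estimators over $\mathcal G_L$ (Sacks and Ylvisaker, 1978). Zhao (1997) and Armstrong and Kolesár (2020) give asymptotic efficiencies of the Epanechnikov kernel for related classes of regression functions.

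For correlated errors, the closest results are asymptotic or concern special covariances. Hart and Wehrly (1986) expand the error of GM in model (1.1.1). Altman (1990) treats summable correlations, which to first order only rescale the variance. Hall and Hart (1990) and Feng and Beran (2007) obtain optimal rates under long memory. Luati and Proietti (2008) relate particular kernels to covariances for which they are Gauss–Markov optimal.

Two more recent papers build the covariance into the estimator. Benelmadani, Benhenni and Louhichi (2018) improve the variance of GM by a term of order $1/(mn^2h)$, where $h$ is the bandwidth. Dette, Schorning and Konstantinou (2018) derive the best linear oracle for Markov errors.

We know of no earlier sharp bound, uniform over the convex class, on the loss from keeping the kernel fixed. Such a bound must cover correlations whose range is comparable to the bandwidth, where the usual expansions do not apply.

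Several of our tools are classical. Hájek (1956) used the decomposition of a convex correlation into triangles in estimating a constant mean. Lemma (2.3.1) is a lattice form of the extremal argument of Hodges and Lehmann (1956). The sign-change argument in Theorem (2.2.1) is of the kind developed by Karlin and Novikoff (1963).

## 2. LINEAR ESTIMATION UNDER CONVEX CORRELATION

### 2.1 Reduction to Triangular Correlations

For an integer $a\ge1$, define

$$V_a(w)=\sum_{i,j}w_iw_j\Big(1-\frac{|i-j|}a\Big)_+=\frac1a\sum_i(w_{i+1}+\dots+w_{i+a})^2. \tag{2.1.1}$$

For a convex correlation, put $\gamma_n=\gamma_{n-1}$ and $c_a=a\,\Delta\gamma_a\ge0$. Summation by parts shows that every weight sequence that fits satisfies

$$V(w)=\gamma_{n-1}+\sum_{a=1}^{n-1}c_aV_a(w). \tag{2.1.2}$$

It therefore suffices to compare weights under each $V_a$, and we may do so on the whole lattice.

The *potential* of a sequence $u$ is $\psi_j=\sum_iu_i(1-|i-j|/a)_+$. It satisfies

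$$a\,\Delta\psi_j=u_{j+a}+u_{j-a}-2u_j. \tag{2.1.3}$$

Since $V_a$ is a nonnegative quadratic form,

$$V_a(w)\ge2\sum_jw_j\psi_j-V_a(u). \tag{2.1.4}$$

**Lemma (2.1.1)** Let $w$ be a weight sequence with $s(w)\le s_0$, and let $u$ have potential $\psi$. Suppose that, for some $c$ and some $\lambda\ge0$, we have $V_a(u)=c-\lambda s_0$ and $|\psi_j-c|\le\lambda j^2$ on the support of $w$. Then $V_a(w)\ge V_a(u)$.

*Proof:* We have $\sum w_j\psi_j=c+\sum w_j(\psi_j-c)\ge c-\lambda s_0$. Apply (2.1.4). ∎

For $a=1$ the lemma applies with $u=e$, $c=tb^2$ and $\lambda=t$. This is the known optimality result

$$V_1(e)\le V_1(w)\quad\text{whenever } s(w)\le s. \tag{2.1.5}$$

The next lemma shows that negative weights are of no help.

**Lemma (2.1.2)** For each $a$ and each weight sequence $w$, there is a symmetric nonnegative weight sequence $u$ with $s(u)\le s(w)$ and $V_a(u)\le V_a(w)$.

*Proof:* Let $w$ be supported in $[-J,J]$. Minimize $V_a(u)$ over nonnegative weight sequences on $[-J,J]$ with $s(u)\le s(w)$. By convexity the minimizer may be taken symmetric. The Kuhn–Tucker conditions give $c$ and $\lambda\ge0$ such that

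$$\psi_j\ge c-\lambda j^2\qquad(|j|\le J),$$

with equality where $u_j>0$, and such that $V_a(u)=c-\lambda s(w)$.

Let $j$ be the largest integer at which $\psi$ attains its maximum. Then $\Delta\psi_j<0$, so $u_j>0$ by (2.1.3). Hence $\max\psi\le c$, and Lemma (2.1.1) applies. ∎

### 2.2 Comparison with Other Kernel Estimators

**Theorem (2.2.1)** Let $u$ be a symmetric nonnegative weight sequence with $s(u)=s$. Suppose that $u_j$, $j\ge0$, is a convex function of $j^2$. Then $V_a(e)\le V_a(u)$ for every $a$.

*Proof:* Let $\psi$ be the potential of $e$. We first show that $\psi_j$ is convex in $j^2$, that is, that the slopes

$$\beta_j=\frac{\psi_{j+1}-\psi_j}{2j+1},\qquad j\ge0,$$

are nondecreasing. By symmetry, $2\beta_j$ is the average of $\Delta\psi_i$ over $|i|\le j$.

Put $\chi(z)=(z^2-b^2)_+$. For $|i|\le k$, equation (2.1.3) gives

$$a\,\Delta\psi_i=t\,[\chi(i+a)+\chi(i-a)-2a^2].$$

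The right side is even and convex in $i$, and so is nondecreasing in $|i|$. Thus $\beta_0\le\dots\le\beta_k$.

For $i>k$ we have $\Delta\psi_i\ge0$, and $\psi$ has finite support. The differences $\psi_{j+1}-\psi_j$, $j\ge k$, are therefore nonpositive and nondecreasing. The same is then true of $\beta_j$.

Now assume $u\ne e$. On $0\le j\le k$ the difference $u_j-e_j$ is convex in $j^2$, and beyond $k$ it is nonnegative. So the indices $j\ge0$ with $u_j<e_j$ form an interval $[j_1,j_2]$.

Let $\ell_j$ be the affine function of $j^2$ that agrees with $\psi_j$ at $j_1$ and $j_2+1$. Then $(u_j-e_j)(\psi_j-\ell_j)\ge0$ for all $j$. Since $u$ and $e$ have the same sum and second moment,

$$\sum(u_j-e_j)\psi_j=\sum(u_j-e_j)(\psi_j-\ell_j)\ge0.$$

The result follows from (2.1.4). ∎

**Corollary (2.2.1)** If $H>3/2$ and $s(q)=s$, then $V_a(e)\le V_a(q)$ for every $a$. If both estimators fit, then $V(e)\le V(q)$ for every convex correlation.

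*Proof:* Write $H=J-\frac12+\delta$, with $J\ge2$ an integer and $0<\delta\le1$, and let $C=3/(4H^3)$. For $0\le j<J$,

$$q_j=C\,(H^2-\tfrac1{12}-j^2).$$

At $j=J$ the left side is at least the right side, and $q_j=0$ for $j>J$. Convexity in $j^2$ will therefore follow from $q_{J-1}\ge2q_J$. Since $q_J=C(H\delta^2-\delta^3/3)$,

$$\frac{q_{J-1}-2q_J}C=2H\delta(1-\delta)+J-\tfrac56-\delta^2+\tfrac23\delta^3\ge J-\tfrac76>0.$$

Apply the theorem and (2.1.2). ∎

The theorem also applies to normalized triangular, biweight and triweight weights, since these kernels are convex functions of the squared argument.

### 2.3 Lower Bounds for the Variance

We use the Euler–Maclaurin formula in the following exact form. Let $\Phi$ be a continuous, compactly supported, piecewise polynomial function. Its *jump polynomial* at a knot $\xi$ is the polynomial on the right of $\xi$ minus that on the left; write it as $\sum_{p\ge1}c_{\xi p}(z-\xi)^p$. Then

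$$\sum_{z\in\theta+\mathbb Z}\Phi(z)-\int\Phi=-\sum_{\xi,p}c_{\xi p}\,\frac{B_{p+1}(\{\theta-\xi\})}{p+1}. \tag{2.3.1}$$

Here $B_p$ is the Bernoulli polynomial and braces denote the fractional part. On $[0,1]$,

$$\frac{|B_{p+1}|}{p+1}\le .0161,\ \ .0084,\ \ .005,\ \ .004\qquad\text{for }p=2,3,4,5. \tag{2.3.2}$$

**Lemma (2.3.1)** Let $R^2=5s+5(a^2-1)/12$, and suppose $R\ge3$. Every weight sequence with $s(w)\le s$ satisfies

$$V_a(w)\ge\frac{3a}{5R\,[1+\epsilon(R)]},\qquad \epsilon(R)=\frac{.121}{R^3}+\frac{.067}{R^4}. \tag{2.3.3}$$

*Proof:* By Lemma (2.1.2), assume that $w$ is symmetric and nonnegative. Let $p$ be its convolution with the uniform distribution on $a$ points of unit spacing, centered at zero. Then $V_a(w)=a\sum p_z^2$ and $\sum z^2p_z\le R^2/5$. By the Cauchy–Schwarz inequality,

$$\Big(\frac{4R^2}5\Big)^2\le\Big[\sum p_z(R^2-z^2)_+\Big]^2\le\sum p_z^2\cdot\sum(R^2-z^2)_+^2.$$

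The function $(R^2-z^2)_+^2$ has integral $16R^5/15$. At each of its two knots, the coefficients of the jump polynomial have absolute values $4R^2$, $4R$ and $1$, for $p=2,3,4$. The last sum is therefore at most

$$\tfrac{16}{15}R^5+.1288R^2+.0672R+.01\le\tfrac{16}{15}R^5\,[1+\epsilon(R)].\qquad∎$$

A different argument covers triangles that span the window.

**Lemma (2.3.2)** If $k\ge1$, $a\ge2k$ and $s(w)\le s$, then $V_a(e)\le\frac{175}{174}V_a(w)$.

*Proof:* Again assume that $w$ is symmetric and nonnegative. Put $G(w)=\sum w_iw_j|i-j|$. Then $aV_a(w)\ge a-G(w)$, with equality for $w=e$.

For $z=\frac12,\frac32,\dots$, let $T_w(z)=\sum_{j>z}w_j$. Then $G(w)=4\sum T_w(1-T_w)$ and $s(w)=4\sum zT_w$, so that for every $\lambda$,

$$G(w)-\lambda s(w)=\sum_{z>0}\big[(1-\lambda z)^2-(1-2T_w(z)-\lambda z)^2\big]. \tag{2.3.4}$$

Choose $\lambda$ to minimize

$$S=\sum_{0<z<k}\big(1-2T_e(z)-\lambda z\big)^2.$$

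This gives $\lambda=6(k^2-s)/[k(4k^2-1)]$, which is at least $2/(2k+1)$ by (1.4.2). The terms of (2.3.4) with $z>k$ are thus nonpositive for $w$, and they vanish for $e$. Hence $G(w)\le G(e)+S$.

For $0<z<k$, the function $1-2T_e(z)$ is a multiple of $z$ minus $\frac23tz^3$. The monic orthogonal cubic on $M=2k$ points of unit spacing has squared norm $M(M^2-1)(M^2-4)(M^2-9)/2800$. Using $t\le6/[M(M^2-1)]$, we get

$$S=\frac{t^2M(M^2-1)(M^2-4)(M^2-9)}{12600}\le\frac k{175}.$$

Finally, $G(e)\le k$, so $aV_a(e)\ge k$. Therefore

$$aV_a(w)\ge aV_a(e)-\frac k{175}\ge\frac{174}{175}\,aV_a(e).\qquad∎$$

## 3. THE EFFICIENCY OF THE EPANECHNIKOV KERNEL

It remains to treat $2\le a\le2k-1$. In Sections 3.1 and 3.2, $w$ is any weight sequence with $s(w)\le s$.

### 3.1 Windows of Nine or More Points

Here we replace NW by GM, whose variance is a Riemann sum of a piecewise polynomial.

**Lemma (3.1.1)** If $k\ge4$ and $2\le a\le2k-1$, then $V_a(e)\le1.0225\,V_a(w)$.

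*Proof:* Let $F$ be the distribution function of the density $H^{-1}K(z/H)$. On $[-H,H]$,

$$F(z)=\varphi(u),\qquad u=\frac{z+H}H,\qquad\varphi(u)=\frac{3u^2-u^3}4.$$

*Step 1: the matching bandwidth.* We have

$$s(q)=\sum_{z\in\frac12+\mathbb Z}2|z|F(-|z|),$$

which is continuous, nondecreasing and unbounded in $H$. The summand has integral $H^2/5$. Its jump polynomial at $0$ is $2z$, which contributes $1/12$ to (2.3.1). Its jump polynomial at $-H$ is $H(\frac32u^2-2u^3+\frac12u^4)$, and the knot at $H$ is symmetric. Thus

$$s(q)\le\frac{H^2}5+\frac1{12}+\frac{.0575}H\qquad(H\ge3.8). \tag{3.1.1}$$

Choose $H$ so that $s(q)=s$. Since $s\ge3$ and the right side of (3.1.1) is less than 3 at $H=3.8$, we have $H>3.8$. Equations (1.4.2) and (3.1.1) also give $H^2>k^2-3/2>(k-\frac12)^2$. Hence

$$\zeta=a/H<2.$$

*Step 2: the variance of GM.* Let $U(z)=F(z+a)-F(z)$, so that $aV_a(q)=\sum_{z\in\frac12+\mathbb Z}U(z)^2$. For $|v|\le2$,

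$$K*K(v)=\tfrac35-\tfrac34v^2+\tfrac38|v|^3-\tfrac3{160}|v|^5. \tag{3.1.2}$$

Integrating against a triangle gives

$$\int U^2=\frac{a^2f(\zeta)}{2H},\qquad f(\zeta)=\frac65-\frac{\zeta^2}4+\frac{3\zeta^3}{40}-\frac{\zeta^5}{560}.$$

The knots of $U^2$ are $-H-a$, $-H$, $H-a$ and $H$. The first two differ by an integer, so their jump polynomials may be added in (2.3.1). With $u$ denoting distance from the knot divided by $H$, their sum is

$$2\varphi(u)[\varphi(u)-\varphi(u+\zeta)]=-2\Big[\frac{3D}4u^2+\frac{3E-D}4u^3-\Big(\frac{9\zeta}{16}+\frac E4\Big)u^4+\frac{3\zeta}{16}u^5\Big],$$

where $D=\zeta^2(3-\zeta)/4$ and $E=3\zeta(2-\zeta)/4$. The other two knots are symmetric to these. By (2.3.2),

$$V_a(q)\le(1+\eta)\frac{af(\zeta)}{2H},\qquad\eta=\frac2{f(\zeta)H^3}\Big[\frac{.0483(3-\zeta)}4+r\Big], \tag{3.1.3}$$

where

$$r=\frac{.0084}H\Big|\frac9{2\zeta}-3+\frac\zeta4\Big|+\frac{.019}{\zeta H^2}+\frac{.003}{\zeta H^3}.$$

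If $\zeta\le1$, then $\zeta H=a\ge2$ gives $r\le.0216$. On this range $f\ge1$ and $f\ge\frac25(3-\zeta)$, so $\eta\le.104/H^3\le.0019$.

If $1\le\zeta\le2$, then $r\le.0053$. On this range $f\ge26/35$ and $f\ge\frac12(3-\zeta)$, so $\eta\le.063/H^3\le.00115$.

*Step 3: the ratio.* Put $W=1+5\zeta^2/12$. By (3.1.1), the quantity $R$ of Lemma (2.3.1) satisfies $R^2\le H^2W+.2875/H$. Combining that lemma with Corollary (2.2.1) and (3.1.3), we obtain

$$\frac{V_a(e)}{V_a(w)}\le\Theta(\zeta)\,(1+\eta)\Big(1+\frac{.14375}{WH^3}\Big)[1+\epsilon(R)],\qquad\Theta=\frac56f\sqrt W. \tag{3.1.4}$$

Differentiation gives

$$\Theta'(\zeta)=\frac{5\zeta^2P(\zeta)}{12\sqrt W},\qquad P(\zeta)=\frac9{20}-\frac{5\zeta}8+\frac{13\zeta^2}{56}-\frac{\zeta^4}{112}.$$

The polynomial $P$ is convex on $[0,2]$, with $0<P(1.34)<.0006$, $P(1.36)<0$ and $P(2)<0$. Thus $\Theta$ increases to a maximum in $(1.34,1.36)$ and then decreases. Now $\Theta(1)<1.0149$, $\Theta(1.34)<1.01792$, and $\Theta'<.001$ on $[1.34,1.36]$. Hence $\Theta<1.018$ throughout $[0,2]$.

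If $\zeta\le1$, we use $R^2\ge16.25$, and (3.1.4) is at most

$$1.0149\times1.0019\times1.0027\times1.0022<1.022.$$

If $\zeta\ge1$, then $a\ge4$, $R^2\ge21.25$ and $W\ge17/12$. In this case (3.1.4) is at most

$$1.018\times1.00115\times1.00185\times1.0014<1.0225.\qquad∎$$

### 3.2 Windows of Seven and Five Points

**Lemma (3.2.1)** If $k=3$ and $2\le a\le5$, then $V_a(e)\le1.021\,V_a(w)$.

*Proof:* Put $\tau=(4-s)/12$, so that $1/12\le\tau\le1/5$. By (1.4.1),

$$7(e_0,e_1,e_2,e_3)=(1+4\tau,\ 1+3\tau,\ 1,\ 1-5\tau).$$

Hence $V_a(e)=A(\tau)/(49a)$, where $A=A_0+A_1\tau+A_2\tau^2$ is given in Table 1. In Lemma (2.3.1) we have $R^2=C-60\tau$, with $C=20+5(a^2-1)/12$. That lemma gives

$$\frac{V_a(e)}{V_a(w)}\le\frac{5AR}{147a^2}\,[1+\epsilon(R)].$$

The derivative of $AR$ has the sign of

$$(CA_1-30A_0)+(2CA_2-90A_1)\tau-150A_2\tau^2.$$

In each case the smaller root is below $1/12$, so the maximum occurs at the larger root $\tau^*$. We bound $\epsilon(R)$ by its value at $\tau=1/5$. In every row of Table 1, the product of the last two entries is less than 1.021. ∎

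**TABLE 1.** Bounds for $k=3$

| $a$ | $A(\tau)$ | $\tau^*$ (approx.) | bound on $5AR/(147a^2)$ | bound on $1+\epsilon(R)$ |
|---|---|---|---|---|
| 2 | $26+20\tau+216\tau^2$ | .1588 | 1.0081 | 1.0051 |
| 3 | $55+60\tau+306\tau^2$ | .1593 | 1.0145 | 1.0037 |
| 4 | $92+108\tau+316\tau^2$ | .1551 | 1.0182 | 1.0026 |
| 5 | $135+148\tau+266\tau^2$ | .1373 | 1.0177 | 1.0018 |

The extreme case occurs for five points.

**Lemma (3.2.2)** If $k=2$ and $a\in\{2,3\}$, then $V_a(e)\le\kappa V_a(w)$. Equality holds when

$$a=2,\qquad s=\frac{108-\sqrt{6554}}{35}=.7726\ldots,\qquad(w_{-1},w_0,w_1)=\Big(\frac s2,\,1-s,\,\frac s2\Big). \tag{3.2.1}$$

*Proof:* Here $3/5\le s\le8/5$ and $t=(2-s)/14$. From (1.4.1),

$$V_2(e)=\frac{19}{25}-\frac{12s}{35}+\frac{s^2}{14},\qquad V_3(e)=\frac{153}{175}-\frac{2s}7+\frac{s^2}{21}. \tag{3.2.2}$$

Table 2 lists three symmetric sequences $u$, supported in $[-2,2]$, with $\sum u_j=1$ and $\sum j^2u_j=s$.

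**TABLE 2.** Comparison sequences for $k=2$

| $a$ | range of $s$ | $\mu$ | $(u_0,u_1,u_2)$ | $\lambda$ | $V_a(u)$ |
|---|---|---|---|---|---|
| 2 | $[\frac35,\frac45]$ | – | $(1-s,\ \frac s2,\ 0)$ | $\frac{1-s}2$ | $\frac{1+(1-s)^2}2$ |
| 2 | $[\frac45,\frac85]$ | $\frac{8-3s}{112}$ | $(\frac{1-8\mu}3,\ 8\mu,\ \frac{1-20\mu}3)$ | $2\mu$ | $\frac13+\frac{(8-3s)^2}{168}$ |
| 3 | $[\frac35,\frac85]$ | $\frac{3-s}7$ | $(\mu,\ \frac{1+3\mu}6,\ \frac{1-3\mu}3)$ | $\frac\mu3$ | $\frac49+\frac{(3-s)^2}{21}$ |

In each row the potential satisfies $\psi_0-\psi_j=\lambda j^2$ on the support of $u$. The remaining values of $\psi_0-\psi_j$ for $j>0$ are:

- Row 1: $1-3s/4$ at $j=2$, and $1-s/2$ thereafter.
- Row 2: $(1+52\mu)/6$ at $j=3$, and $(1+16\mu)/3$ thereafter.
- Row 3: $(1+9\mu)/6$ at $j=3$, $(1+4\mu)/3$ at $j=4$, and $\frac49+\mu$ thereafter.

On the stated ranges these all lie in $[0,\lambda j^2]$. Lemma (2.1.1), with $c=\psi_0$, gives $V_a(w)\ge V_a(u)$.

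In Row 3, $V_3(e)-V_3(u)=2/1575$, so the ratio is at most $351/350$.

In Row 2, the function $1.022\,V_2(u)-V_2(e)$ is concave in $s$. It is positive at both endpoints, where the ratios $V_2(e)/V_2(u)$ are $93/91$ and $1$.

In Row 1, put $y=1-s$. Then

$$\frac{V_2(e)}{V_2(u)}=\frac{171+70y+25y^2}{175\,(1+y^2)}.$$

This is a Rayleigh quotient of the matrix

$$\frac1{175}\begin{pmatrix}171&35\\35&25\end{pmatrix},$$

whose larger eigenvalue is $\kappa$. The maximum is attained at $y=(\sqrt{6554}-73)/35$, which gives (3.2.1). ∎

### 3.3 The Sharp Bound

We can now assemble the main result.

**Theorem (3.3.1)** Assume model (1.1.1) with a convex correlation. Let $x$ be a design point, and suppose that the NW estimator (1.2.2) fits. Let $\hat g(x)$ be any linear estimator whose maximal absolute bias over $\mathcal G_L$ does not exceed that of NW. Then

$$\operatorname{Var}[\hat g^{NW}(x)]\le\frac{98+\sqrt{6554}}{175}\,\operatorname{Var}[\hat g(x)]. \tag{3.3.1}$$

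Equality is attained when $\gamma_1=1/2$, $\gamma_d=0$ for $d\ge2$, and the bandwidth and competitor are given by (3.2.1).

*Proof:* The competitor's weights satisfy $\sum w_j=1$ and $s(w)\le s$. If $k=0$, this forces $w=e$. For $k\ge1$ we have $V_a(e)\le\kappa V_a(w)$ for every $a$:

- for $a=1$, by (2.1.5);
- for $a\ge2k$, by Lemma (2.3.2);
- for $2\le a\le2k-1$, by Lemmas (3.1.1), (3.2.1) and (3.2.2).

Summing as in (2.1.2) gives (3.3.1). For the stated correlation $V=V_2$, so equality follows from Lemma (3.2.2). ∎

For wide windows, (3.1.4) improves the factor to $1.018+O(k^{-3})$, uniformly over convex correlations. The bound (3.3.1) also persists if each subject has a random straight line added to its errors, uncorrelated with them. Such a term adds the same variance to every linear estimator of finite maximal bias.

We turn to the maximal mean squared error over $\mathcal G_L$. Let $\mathcal R_{NW}$ be its minimum over NW estimators that fit, and let $\mathcal R_{\rm lin}$ be its infimum over all linear estimators. Let $d$ be the distance from $x$ to the nearer end of the design.

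**Corollary (3.3.1)** Suppose that the correlation is convex and

$$\mathcal R_{NW}\le(Ld^2/10)^2. \tag{3.3.2}$$

This holds, in particular, if $\sigma^2/m\le(Ld^2/10)^2$. Then $\mathcal R_{NW}\le\kappa\,\mathcal R_{\rm lin}$.

If the errors are also Gaussian with known nonsingular covariance, then $\mathcal R_{NW}$ is at most 1.28 times the minimax risk over all estimators.

*Proof:* The largest bandwidth that fits has $b=nd+1$, and its maximal bias is at least $Ld^2/10$. A linear estimator with larger maximal bias has risk at least $\mathcal R_{NW}$, by (3.3.2). Any other has the same maximal bias as some NW estimator that fits, and the theorem applies. The sufficient condition for (3.3.2) comes from the choice $k=0$, which gives the estimator $\bar y(x)$.

For the last assertion we use a theorem of Donoho (1994). In estimating a linear functional over a convex set from linear observations in Gaussian white noise, the minimax affine squared-error risk is at most 1.25 times the minimax risk. Here the means are sufficient and may be whitened. Since $\mathcal G_L$ is symmetric, affine estimators do no better than linear ones. Finally, $1.25\kappa<1.28$. ∎

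### 3.4 Correlations That Are Not Convex

Smooth correlation functions such as $\exp(-\alpha u^2)$ are not convex. For continuous records, which HWH consider in their Section 2.7, nonnegativity alone still limits the loss.

Let $\gamma$ be a continuous correlation function on the real line. For a finite signed measure $\nu$, the estimator $\int\bar y(x+u)\,\nu(du)$ has variance $(\sigma^2/m)V(\nu)$, where

$$V(\nu)=\iint\gamma(u-v)\,\nu(du)\,\nu(dv).$$

Write $K_h(u)=h^{-1}K(u/h)$, and suppose that $[x-h,x+h]\subset[0,1]$. The proof below compares triangles in the frequency domain, in the manner of Wiener's argument for functions with nonnegative Fourier coefficients (see Shapiro, 1975).

**Theorem (3.4.1)** Suppose that $\gamma\ge0$ everywhere. If $\nu$ has total mass one and $\int u^2|\nu|(du)\le h^2/5$, then

$$V(K_h)\le\frac{8\pi}{5\sqrt{15}}\,V(\nu)<1.3\,V(\nu). \tag{3.4.1}$$

*Proof:* The moment condition gives $\operatorname{Re}\hat\nu(\omega)\ge1-h^2\omega^2/10$. For $y\ge0$,

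$$(1-y^2)_+^2\ge\Big(1-\tfrac43\sqrt{\tfrac23}\;y\Big)_+,$$

because $2y-y^3\le\frac43\sqrt{2/3}$. Consequently,

$$|\hat\nu(\omega)|^2\ge(1-|\omega|/\Omega)_+,\qquad\Omega=\frac{3\sqrt{15}}{4h}<\frac\pi h.$$

Integrate this against the spectral measure of $\gamma$. With $\operatorname{sinc}z=(\sin z)/z$, the result is

$$V(\nu)\ge\frac\Omega{2\pi}\int\gamma(z)\operatorname{sinc}^2(\Omega z/2)\,dz. \tag{3.4.2}$$

On the other hand, (3.1.2) gives

$$V(K_h)=\frac3{5h}\int_{-2h}^{2h}\gamma(z)\,(1-u)^3(1+3u+u^2)\,dz,\qquad u=\frac{|z|}{2h}. \tag{3.4.3}$$

For $0\le u\le1$, the product formula for the sine yields

$$\operatorname{sinc}(\Omega hu)\ge\operatorname{sinc}(\pi u)\ge(1-u^2)(1-\tfrac23u^2).$$

Moreover,

$$(1+u)^2(1-\tfrac23u^2)^2-(1-u)(1+3u+u^2)=u^2(1-u)(\tfrac53-\tfrac89u^2)+\tfrac49u^6\ge0.$$

Since $\gamma\ge0$, the integral in (3.4.3) is at most that in (3.4.2). The ratio of the constants in front of them is $8\pi/(5\sqrt{15})$. ∎

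We do not claim that this constant is sharp. Some restriction on $\gamma$ is necessary, however.

**Theorem (3.4.2)** In model (1.1.1), let $\gamma_1=-2/3$, $\gamma_2=1/6$, and $\gamma_d=0$ for $d\ge3$. There is a constant $c>0$ with the following property. For every NW estimator that fits and has $k\ge2$, there is a symmetric weight sequence $w$ on $[-k,k]$ with $s(w)\le s$ and $V(e)\ge ck\,V(w)$.

*Proof:* This is the correlation of twice-differenced white noise, so $V(w)=\frac16\sum(\Delta w_j)^2$. We have $\Delta e_k+\Delta e_{k+1}=(2k-1)t$, and $t$ is of exact order $k^{-3}$. Thus $V(e)\ge c'k^{-4}$ for some $c'>0$.

Let $M$ be the largest odd integer not exceeding $2k/3$. Take $w$ to be the threefold convolution of the centered uniform distribution on $M$ points. It is supported in $[-k,k]$, and $s(w)=(M^2-1)/4\le s$. Its second difference consists of three blocks of length $M$, with values $M^{-3}$, $-2M^{-3}$ and $M^{-3}$. Hence $V(w)=M^{-5}$. ∎

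### 3.5 Summary

The following conclusions hold for estimation over $\mathcal G_L$ when the smoothing window fits. In the discrete model, the design is equally spaced and $x$ is a design point.

1. Under any convex correlation, no linear estimator of equal or smaller maximal bias reduces the variance of NW by more than $1-1/\kappa$, or about 2.2%. This figure is exact.

2. Under the same correlations, NW has no larger variance than GM at equal maximal bias, provided the GM bandwidth exceeds 1.5 spacings.

3. For continuous records and any continuous nonnegative correlation function on the line, the variance ratio is below 1.3. In the discrete model with negative correlations, it is unbounded.

The Ornstein–Uhlenbeck model of HWH falls under the first conclusion for every $\rho$, $n$ and $m$. Away from the boundary, and by the minimax criterion, almost all the benefit that a linear estimator can draw from the correlation is obtained by choosing the bandwidth.
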